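# The Limits of Computationally Feasible Subset Selection for Linear Regression with Non-Regular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of $k$ measurements from a pool of design points in $\mathbb R^p$ so as to minimize the minimax mean-square error of linear regression. For Gaussian noise, polynomial-time algorithms come within a factor $1+O(p/k)$ of the optimum once $k$ is a large multiple of $p$. We show that this fails badly when the known noise density behaves like $s^{\alpha-1}$ at distance $s$ from an endpoint of its support, with $0<\alpha<2$ and a mild smoothness condition. Uniform and exponential noise have $\alpha=1$. Unless NP has randomized algorithms running in time $N^{O(\log N)}$, no polynomial-time selection rule comes within a factor $p^{2/\alpha-1-\gamma}$ of the minimax risk, for any fixed $\gamma>0$. This holds with or without replacement, at polynomial budgets $k\ge 2p$, and with no computational restriction on the estimator. With replacement the exponent is exact: a replicated A-optimal design achieves the factor $O(p^{2/\alpha-1})$. The proof rests on a new, nearly optimal inapproximability theorem for approximately sparse solutions of real linear systems.

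**Keywords:** experimental design, subset selection, non-regular regression, hardness of approximation, expander graphs

## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon ,$$
where the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times p}$ are candidate experiments and only $k$ responses can be measured. Wang, Yu and Singh [27] asked how close a polynomial-time method can come to the minimax risk, taken over all ways of selecting rows and estimating $\beta$. For Gaussian noise they bounded this risk below by a convex relaxation of A-optimality, and they rounded the relaxation. Later work [2, 16, 21] sharpened the rounding, so that efficient selection costs only a factor $1+O(p/k)$ for large $k/p$.

The minimax question makes sense for any known noise law. Rounding errors are often modeled as uniform, and delays as one-sided. For such noise, $m$ repetitions of an experiment can give variance $m^{-2}$ instead of $m^{-1}$, so concentrating the budget pays off.

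For example, let $c=(1/p,\dots,1/p)^\top$, let the pool be $e_1,\dots,e_p,c/2$, and suppose we want $c^\top\beta$. Under Gaussian noise, spreading the budget evenly over $e_1,\dots,e_p$ is four times better than spending it on $c/2$. Under uniform noise these two designs have risks of order $p/k^2$ and $1/k^2$, respectively.

It is natural to look for a tractable criterion that avoids this loss. We show that, in the worst case, there is none. Let $\alpha\in(0,2)$ be the boundary index of the noise (Assumption 2.1), and put $\kappa=2/\alpha-1$. For $k\ge2p$ our results are as follows.

1. **Hardness.** Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log N)})$, no polynomial-time rule attains $p^{\kappa-\gamma}$ times the minimax risk at a polynomial budget, with or without replacement.
2. **A matching algorithm.** With replacement, replicating a $2p$-point A-optimal design attains $O(p^\kappa)$ times the minimax risk.
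3. **The cost in measurements.** With replacement, an efficient rule can match the minimax risk at budget $k$ by using $O(p^{1-\alpha/2}k)$ measurements. Under the same complexity assumption, the exponent $1-\alpha/2$ cannot be lowered.

The first result is the main one. Table 1 compares the noise regimes.

**Table 1.** Polynomial-time selection with replacement, $k\ge2p$. Optimality of the exponents assumes $\mathrm{NP}\not\subseteq\mathrm{RTIME}(N^{O(\log N)})$.

| Noise | Ratio to the minimax risk | Source |
|---|---|---|
| Gaussian | $1+O(p/k)$ | [21] |
| Index $\alpha>2$ | $O(1)$ | Theorem 3.2 |
| Index $\alpha<2$ | $O(p^{2/\alpha-1})$, optimal exponent | Theorems 3.2, 3.3 |
| Uniform, exponential | $O(p)$, optimal exponent | Theorems 3.2, 3.3 |

### 1.1 Related work

**Algorithms for experimental design.** The guarantees in [2, 16, 21, 27] concern functions of the least-squares covariance. Nikolov, Singh and Tantipongpipat [21] also proved constant-factor hardness of A-optimality at $k=p$. Bansal and Xu [5] proved strong inapproximability under partition constraints. Our lower bound needs only a cardinality constraint, and it persists when $k$ is an arbitrarily large polynomial in $p$.

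**Non-regular regression.** The location rate $m^{-2/\alpha}$ is classical [14], and Smith [25] studied regression with such errors. The closest work on design is by Lin, Martin and Yang [17], who proposed a criterion based on Hellinger information. Yi and Neykov [28] and Compton and Schramm [9] studied how the risk depends on dimension for random designs. To our knowledge, the approximability of the design problem has not been determined before.

**Sparse solutions of linear systems.** Amaldi and Kann [3], building on [4], proved hardness within $2^{\log^{1-\gamma}n}$ under quasi-polynomial reductions. Foster, Karloff and Thaler [11] obtained a factor of this form for approximate solutions. Polynomial-factor hardness has been announced for lattice and decoding problems [22], where coefficients are integers or finite-field elements. We need real coefficients of either sign, stability in $\ell_1$, and a gap almost equal to the number of equations. Theorem 3.4 provides all three.

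**Borrowed tools.** We use the expanders of Guruswami, Umans and Vadhan [13] in the linear form noted by Cheraghchi [8], and the $\ell_1$ isometry argument of Berinde et al. [6]. Our pruning step is the expander closure used in proof complexity [1]. Our product step resembles robust testing of tensor codes [10]. Dispersers and hashing were used to create approximation gaps by Umans [26] and Marx [19]. The statistical bound is a weighted van Trees inequality [7, 12]. Its derivative estimate is the strong self-concordance computation for logarithmic barriers [15].

## 2 Problem setup and preliminaries

### 2.1 Subset selection models and minimax formulation

The pool $X$ has full column rank. An algorithm chooses indices $i_1,\dots,i_k$, possibly at random. It observes $y_t=x_{i_t}^\top\beta+\varepsilon_t$ with i.i.d. noise and outputs $\hat\beta$. It may ignore some responses.

**Definition 2.1.** We distinguish three models.

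- *With feedback* (model 0): $i_t$ may depend on $y_1,\dots,y_{t-1}$, and indices may repeat.
- *With replacement* (model 1): all indices are chosen in advance, and they may repeat.
- *Without replacement* (model 2): all indices are chosen in advance, and they are distinct.

Let $R_j(k)$ be the infimum of $\sup_\beta\mathbb E\|\hat\beta-\beta\|_2^2$ over algorithms in model $j$. Then $R_0\le R_1\le R_2$.

A *selection rule* is the index-choosing part of an algorithm in model 1 or 2. Its *risk* is the infimum of the worst-case error over all estimators, efficient or not. In computational statements $X$ is rational.

### 2.2 The noise

The noise has a known density $e^{-V}$ on an interval $(e_-,e_+)$, where $e_-$ is finite and $e_+\le\infty$. Put
$$r(e)=1+\frac1{e-e_-}+\frac1{e_+-e},$$
with $1/\infty=0$. Note that $|r'|\le r^2$.

**Assumption 2.1 (boundary index $\alpha>0$).** The noise has finite variance, $V\in C^2(e_-,e_+)$, and for some $L\ge1$,
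$$V''\le Lr^2,\qquad \Pr[r(\varepsilon)>u]\le Lu^{-\alpha}\quad(u>0),\qquad \Pr[\varepsilon\le e_-+s]\ge s^\alpha/L\quad(0<s\le1).$$

This covers the uniform and exponential laws with $\alpha=1$. It also covers Gamma laws of shape $\alpha$, Weibull laws of shape $\alpha<2$, and Beta$(\alpha,\alpha')$ laws with $\alpha'\ge\alpha$.

Assumption 2.1 is in force throughout, with $\alpha\neq2$, and
$$\kappa=\max\{2/\alpha-1,\,0\}.$$
The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the noise law.

### 2.3 Two criteria

The continuous A-optimal value is
$$f_{\rm opt}=\min\Big\{\operatorname{tr}\big[(X^\top\operatorname{diag}(\pi)X)^{-1}\big]:\ \pi\ge0,\ \|\pi\|_1=1\Big\}.$$
For $c\in\mathbb R^p$ and $J\subseteq[n]$, define
$$\tau_J(c)=\min\Big\{\sum_{i\notin J}|a_i|:\ X^\top a=c\Big\}.$$
This is the cost of representing $c$ by rows of $X$ when the rows in $J$ are free. It can be computed by linear programming.

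## 3 Main results

Proofs not given in this section appear in Appendix A.

### 3.1 Statistical lower bounds

**Theorem 3.1.** *For every pool and budget, $R_0(k)\gtrsim f_{\rm opt}/k^{1+\kappa}$.*

*Suppose also that $\alpha<2$, $\|c\|_2=1$, and $1\le g<k$ is an integer. Then*
$$R_0(k)\gtrsim \frac{g^\kappa}{k^{1+\kappa}}\min_{|J|\le g}\tau_J(c)^2. \tag{1}$$
*Moreover, every selection rule with budget $k$ satisfies*
$$\text{risk}\ \gtrsim\ \frac{g^\kappa}{k^{1+\kappa}}\;\mathbb E\,\tau_J(c)^2, \tag{2}$$
*where $J$ consists of the indices of $g$ of its $k$ measurements, chosen uniformly at random.*

Measurements whose noise falls very close to an endpoint are unusually informative. The proof treats the $g$ most extreme ones as exact and bounds the information in the others. By (2), a design can do much better than $g^\kappa/k^{1+\kappa}$ only if $g$ random rows from it nearly span $c$.

### 3.2 The replication procedure

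**Algorithm 1** (input: $X$ and $k\ge2p$).

1. Find a multiset $S$ of $2p$ rows with $\operatorname{tr}[(X_S^\top X_S)^{-1}]\le 2f_{\rm opt}/p$.
2. Measure each member of $S$ exactly $m=\lfloor k/(2p)\rfloor$ times.
3. Summarize each group by its minimum if $\alpha<2$, and by its mean if $\alpha>2$. Subtract the known bias.
4. Apply least squares to the $2p$ summaries.

Step 1 takes polynomial time by [21]. That paper rounds the relaxation to $k_0\ge p$ rows with repetitions, with value at most $\big(\frac{k_0}{k_0-p+1}+\epsilon\big)f_{\rm opt}/k_0$ for any fixed $\epsilon>0$.

**Theorem 3.2.** *Algorithm 1 has error $\lesssim p^\kappa f_{\rm opt}/k^{1+\kappa}$ for every $\beta$. Consequently, when it is run with any budget $k'\ge 2p$, its error is*
$$\lesssim\ p^\kappa\,(k/k')^{1+\kappa}\,R_0(k).$$

*Proof.* Let $Z$ be the minimum of $m$ noises, minus $e_-$. For $s\le1$ we have $\Pr[Z>s]\le e^{-ms^\alpha/L}$. For $s>1$ we have $\Pr[Z>s]\le(1-1/L)^{m-1}\Pr[\varepsilon>e_-+s]$. Hence $\mathbb EZ^2\lesssim m^{-2/\alpha}$.

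In both cases of Step 3, the summaries are therefore independent and unbiased, with common variance
$$v_m\lesssim m^{-1-\kappa}. \tag{3}$$
The error equals $v_m\operatorname{tr}[(X_S^\top X_S)^{-1}]$, and $m\ge k/(4p)$. This proves the first claim. The second follows from Theorem 3.1. ∎

### 3.3 The matching computational lower bound

**Theorem 3.3.** *Let $\alpha<2$ and $0<\gamma<\kappa$. Let $k=k(p)$ and $k'=k'(p)$ be computable in time polynomial in $p$, with $2p\le k\le k'\le p^{O(1)}$.*

*(a) Fix $j\in\{1,2\}$. Suppose a randomized polynomial-time selection rule in model $j$, with budget $k'$, has risk at most*
$$p^{\kappa-\gamma}\,(k/k')^{1+\kappa}\,R_j(k)$$
*on every pool of sufficiently large dimension (with $n\ge k'$ if $j=2$). Then $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log N)})$.*

*(b) Fix $j\in\{0,1,2\}$. If the number $R_j(k)$ can be approximated within a factor $p^{\kappa-\gamma}$ in deterministic polynomial time, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

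With replacement, Theorems 3.2 and 3.3 agree up to $p^\gamma$ along the whole trade-off between error and budget. Taking $k'=k$ gives the first two results of the introduction. The third follows because $\kappa/(1+\kappa)=1-\alpha/2$. For uniform noise, the worst-case price of efficient selection is thus essentially a factor $\sqrt p$ in measurements.

The combinatorial core of Theorem 3.3 is the following statement.

**Theorem 3.4.** *For every $\delta\in(0,1/2)$ there is a deterministic algorithm that, given a 3-CNF formula with $N$ clauses, runs in time $N^{O(\log N)}$. It either decides the formula or outputs a rational $X\in\mathbb R^{n\times p}$ of full column rank, with $p\ge N$, and a rational $c\ne0$, such that:*

- *if the formula is satisfiable, then $X^\top a=c$ for some $a$ with $\|a\|_0\le p^\delta$ and $\|a\|_1\le p^\delta$;*
- *otherwise, $\tau_J(c)\ge p^{-\delta}$ whenever $|J|\le p^{1-\delta}$.*

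The proof does not use the PCP theorem. We express satisfiability as the existence of a zero sum of $N$ binary vectors, and we compute this sum along a binary tree. Each partial sum is represented by a linear expander sketch.

At a node, the two children are represented by a tensor. If its fibers in both directions lie in the span of a few valid sketches, then the tensor lies in the span of products of valid sketches. Checking every fiber separately would multiply the size of the system by the length of a sketch at each level.

We avoid this by sketching the index set of the fibers as well. A sparse tensor has few nonzero fibers, so an invalid fiber remains visible after this compression. All tables then have a fixed size, and the support of the intended solution grows by only $N^{O(1)}$ per level.

## 4 Discussions

### 4.1 Worst-case prediction remains tractable

The hardness depends on the loss. If all rows of the pool must be predicted equally well, concentrating the budget gains nothing.

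**Proposition 4.1.** *Let $\alpha<2$ and $k\ge Cp$, for a suitable absolute constant $C$. For every pool, the minimax value of $\max_i\mathbb E(x_i^\top\hat\beta-x_i^\top\beta)^2$ is of order $(p/k)^{2/\alpha}$ in models 0 and 1. A polynomial-time selection rule with replacement attains this order.*

### 4.2 Consequences for sparse approximation

Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log N)})$. By Theorem 3.4, the sparsest solution of $p$ real linear equations cannot be approximated within $p^{1-\gamma}$ in polynomial time.

Likewise, for fixed $0<q<1$, the minimum of $\|a\|_q$ cannot be approximated within $p^{1/q-1-\gamma}$. Indeed, the $\ell_1$ mass of $a$ outside its $g$ largest entries is at most $g^{1-1/q}\|a\|_q$, while the satisfiable case has $\|a\|_q\le p^{\delta/q}$.

Both exponents are optimal. A basic minimizer of $\|a\|_1$ has at most $p$ nonzero entries, so it achieves the factors $p$ and $p^{1/q-1}$.

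### 4.3 Remaining questions

Our reduction is quasi-polynomial, and we do not know whether Theorem 3.3 follows from $\mathrm{NP}\ne\mathrm{RP}$ alone. Without replacement we prove the hardness bound but no matching algorithm. The borderline index $\alpha=2$ is not treated.

## A Technical proofs

### A.1 Proof of Theorem 3.1

Fix an algorithm, possibly with feedback. Draw $\beta\sim\mathcal N(0,\lambda^{-1}I)$ and put
$$M=\lambda I+\sum_{t=1}^k r(\varepsilon_t)^2\,x_{i_t}x_{i_t}^\top .$$

**Lemma A.1.** *For every $c\in\mathbb R^p$,*
$$\mathbb E(c^\top\hat\beta-c^\top\beta)^2\ge\frac{\mathbb E\,c^\top M^{-1}c}{L+9}.$$

*Proof.* Condition on the responses and on the internal randomness of the algorithm. The measured rows are then fixed, and we write them as $x_1,\dots,x_k$. The posterior density is proportional to $e^{-U}$ on the open polyhedron where all residuals lie in $(e_-,e_+)$, with
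$$U(\beta)=\tfrac\lambda2\|\beta\|_2^2+\sum_tV(y_t-x_t^\top\beta).$$
Until the last line of the proof, expectations refer to this posterior. We view $r_t=r(y_t-x_t^\top\beta)$ and $M$ as functions of $\beta$, and write $r_t'=r'(y_t-x_t^\top\beta)$. Assumption 2.1 gives $\nabla^2U\preceq LM$.

For a smooth compactly supported vector field $w$, let $\mathcal Dw=\langle\nabla U,w\rangle-\operatorname{div}w$. Integration by parts gives $\mathbb E[\phi\,\mathcal Dw]=\mathbb E\langle\nabla\phi,w\rangle$ for $\phi\in C^1$. In particular $\mathbb E\,\mathcal Dw=0$. As in the Gaussian case [20], direct differentiation gives
$$\langle\nabla\mathcal Dw,w\rangle=w^\top\nabla^2U\,w+\operatorname{tr}[(\nabla w)^2]+\mathcal D\big((\nabla w)w\big).$$
Expanding $\mathbb E(c^\top\beta-\mathbb Ec^\top\beta-\mathcal Dw)^2\ge0$ therefore yields
$$\operatorname{Var}(c^\top\beta)\ge\mathbb E\Big[2c^\top w-L\,w^\top Mw-\operatorname{tr}[(\nabla w)^2]\Big]. \tag{4}$$

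Let $v=M^{-1}c$ and $q=c^\top v=v^\top Mv$. The function $q$ is bounded by $\|c\|_2^2/\lambda$. Let $Z$ have rows $r_tx_t^\top M^{-1/2}$, so that $Z^\top Z\preceq I$. Differentiating $v$ gives
$$M^{1/2}(\nabla v)M^{-1/2}=Z^\top\operatorname{diag}(\xi)Z,\qquad \xi_t=2(r_t'/r_t)\,x_t^\top v .$$
Since $|r'|\le r^2$, we have $\|\xi\|_2^2\le4q$. So this matrix has Frobenius norm at most $2\sqrt q$.

To make the field compactly supported, let $\Phi=\sum_t\log r_t+\sqrt{1+\lambda\|\beta\|_2^2}$. Its sublevel sets are compact subsets of the polyhedron, and $\|M^{-1/2}\nabla\Phi\|_2\le k+1$. Composing $\Phi$ with slowly decreasing cutoffs gives smooth compactly supported functions $\chi$ with $0\le\chi\le1$ and $\|M^{-1/2}\nabla\chi\|_2\le1$, which tend to 1 pointwise. For these,
$$\operatorname{tr}[(\nabla(\chi v))^2]\le\|M^{1/2}\nabla(\chi v)M^{-1/2}\|_F^2\le(2\sqrt q+\sqrt q)^2=9q.$$
Take $w=\chi v/(L+9)$ in (4) and let $\chi\to1$. This gives $\operatorname{Var}(c^\top\beta)\ge\mathbb Eq/(L+9)$. Averaging over the conditioning proves the lemma. ∎

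Let $W_g$ be the sum of all but the $g$ largest of $r(\varepsilon_1)^2,\dots,r(\varepsilon_k)^2$. Its law depends neither on the algorithm nor on $\lambda$.

**Lemma A.2.** *If $\alpha<2$ and $0\le g<k$, then $\mathbb E[1/W_g]\gtrsim\max(g,1)^\kappa/k^{1+\kappa}$. If $\alpha>2$, then $\mathbb E[1/W_0]\gtrsim1/k$.*

*Proof.* For $\alpha>2$ we have $\mathbb E\,r(\varepsilon)^2<\infty$, and Jensen's inequality applies.

For $\alpha<2$, put $\bar g=\max(g,1)$ and $u=(4Lk/\bar g)^{1/\alpha}$. The expected number of $t$ with $r(\varepsilon_t)>u$ is at most $\bar g/4$. Also,
$$\mathbb E\sum_t\min(r(\varepsilon_t),u)^2\le k\int_0^u2Ls^{1-\alpha}\,ds=\frac{\bar gu^2}{2(2-\alpha)}.$$
By Markov's inequality, with probability at least $1/2$ fewer than $\bar g$ values exceed $u$ and the truncated sum is at most $2\bar gu^2/(2-\alpha)$. On this event $W_g\lesssim k^{1+\kappa}/\bar g^{\kappa}$. ∎

*Proof of Theorem 3.1.* The worst-case error is at least the Bayes error, for every $\lambda$. Let $K=n/\sigma_{\min}(X)^2$, so that $I\preceq KX^\top X/n$. Then
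$$M\preceq(\lambda K+W_0)\,X^\top\operatorname{diag}(\pi)X$$
for some random probability vector $\pi$. Hence $\operatorname{tr}M^{-1}\ge f_{\rm opt}/(\lambda K+W_0)$. Sum Lemma A.1 over a coordinate basis, let $\lambda\to0$, and apply Lemma A.2. This proves the first claim.

Now let $J$ consist of the indices $i_t$ at the $g$ times with the largest $r(\varepsilon_t)$. Ties have probability zero. By linear programming duality there is a vector $b$ with
$$c^\top b=\tau_J(c),\qquad \|Xb\|_\infty\le1,\qquad x_i^\top b=0\quad(i\in J).$$
Then $\|b\|_2^2\le K$ and $b^\top Mb\le\lambda K+W_g$. By Cauchy–Schwarz,
$$c^\top M^{-1}c\ge\frac{\tau_J(c)^2}{\lambda K+W_g}.$$
Bounding the numerator by its minimum over $J$ and letting $\lambda\to0$ gives (1).

Without feedback, the indices are independent of the noise. The times of the $g$ largest values form a uniform $g$-subset of $[k]$, independent of the order statistics. So $J$ has the law stated in (2) and is independent of $W_g$. This gives (2). ∎

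### A.2 Expander sketches

We use the following theorem of [13, Theorem 3.3], which is based on the codes of [23]. Let $E$ be irreducible of degree $d$ over $\mathbb F_D$. Join each polynomial $z$ of degree less than $d$ to the $D$ vertices
$$\big(t,\ z(t),\ (z^h\bmod E)(t),\ \dots,\ (z^{h^{m-1}}\bmod E)(t)\big),\qquad t\in\mathbb F_D.$$
Then every set $P$ of at most $h^m$ polynomials has at least $(D-(d-1)(h-1)m)|P|$ neighbors.

**Lemma A.3.** *Let $\theta\in(0,1]$ and $d,G\ge2$. There are an integer $D$ with $8\le D\le(2d\log_2G)^{O(1/\theta)}$, a vector space $Y$ over $\mathbb F_2$, and linear maps $h_1,\dots,h_D:\mathbb F_2^d\to Y$, computable in time $D^{O(1)}$, with the following properties. The set $\Sigma=[D]\times Y$ has at most $D^2G^{1+\theta}$ elements. For $|P|\le G$, the set*
$$\Gamma(P)=\{(t,h_t(z)):z\in P,\ t\in[D]\}$$
*has at least $\frac78D|P|$ elements.*

*Proof.* Let $h$ be the least power of two with $h^\theta\ge16d\lceil\log_2G\rceil$, and let $m=\lceil\log_hG\rceil$. Let $D$ be a power of two in $[8dmh,16dmh)$. Read $z\in\mathbb F_2^d$ as a vector of coefficients.

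The maps above are $\mathbb F_2$-linear because $h$ is a power of the characteristic. The expansion is at least $7D/8$. Since $D\le h^{1+\theta}$ and $h^{m-1}<G$, we have $|\Sigma|=D^{m+1}\le D^2G^{1+\theta}$. The polynomial $E$ can be found deterministically [24]. ∎

Define the *sketch* $H:\mathbb R^{\mathbb F_2^d}\to\mathbb R^\Sigma$ by
$$He_z=\frac1D\sum_{t=1}^De_{(t,h_t(z))}.$$
Its columns are probability vectors, so it is a contraction in $\ell_1$. The next lemma is the argument of [6], stated for seminorms.

**Lemma A.4.** *Let $P\subseteq\mathbb F_2^d$ and $\Sigma'\subseteq\Sigma$ satisfy $|\Gamma(P')\cap\Sigma'|\ge\frac34D|P'|$ for all $P'\subseteq P$. Then for any vectors $(w_z)_{z\in P}$ in a seminormed space,*
$$\sum_{\sigma\in\Sigma'}\Big\|\sum_{z\in P}H_{\sigma z}w_z\Big\|\ge\frac12\sum_{z\in P}\|w_z\|.$$
*In particular, this holds when $\Sigma'=\Sigma$ and $|P|\le G$.*

*Proof.* Order $P$ as $z_1,z_2,\dots$ by nonincreasing $\|w_z\|$. Let $n_j$ be the number of neighbors of $z_j$ in $\Sigma'$ that are adjacent to no earlier element.

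At each $\sigma$, the seminorm of the sum is at least that of its first term minus those of the other terms. So the left side is at least $\sum_j(2n_j/D-1)\|w_{z_j}\|$. By hypothesis $n_1+\dots+n_j\ge\frac34Dj$ for every $j$. Summation by parts completes the proof. ∎

Let $\mathcal V_P=\operatorname{span}\{He_z:z\in P\}$. For $w\in\mathbb R^\Sigma$, let $|w|_P$ be the $\ell_1$ distance from $w$ to $\mathcal V_P$. This is a seminorm, and $|w|_P\le\|w\|_1$. For an array with several indices, $|\cdot|_P$ denotes the sum of this seminorm over its fibers along the last index.

**Lemma A.5 (pruning).** *Let $|P|\le G$, and let $A\in\mathbb R^{\Sigma\times\Sigma}$ have at most $g$ nonzero entries. Then there is $P_0\subseteq P$ with $|P_0|\le g$ and $|A|_{P_0}\le3|A|_P$.*

*Proof.* All fibers of $A$ are supported in one set $T\subseteq\Sigma$ with $|T|\le g$. Choose an inclusion-maximal $P_0\subseteq P$ with $|\Gamma(P_0)\setminus T|\le\frac34D|P_0|$. One exists because the empty set qualifies. Expansion gives $\frac78D|P_0|-g\le\frac34D|P_0|$, so $|P_0|\le8g/D\le g$.

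Let $\Sigma'=\Sigma\setminus(T\cup\Gamma(P_0))$. For nonempty $P'\subseteq P\setminus P_0$, maximality gives
$$|\Gamma(P')\cap\Sigma'|=|\Gamma(P_0\cup P')\setminus T|-|\Gamma(P_0)\setminus T|>\tfrac34D|P'|.$$

Let $w$ be a fiber of $A$, and choose $\mu$ supported on $P$ with $\|w-H\mu\|_1=|w|_P$. Both $w$ and $H\mu_{P_0}$ vanish on $\Sigma'$. So Lemma A.4 gives $\|\mu_{P\setminus P_0}\|_1\le2|w|_P$. Hence $\|w-H\mu_{P_0}\|_1\le3|w|_P$. Summing over the fibers proves the lemma. ∎

### A.3 Proof of Theorem 3.4

**A zero-sum problem.** By repeating clauses, assume that $N$ is a large power of two. Introduce one binary coordinate for every pair of clauses and every variable that they share. Pad to $d=2N^2$ coordinates.

A satisfying assignment to the variables of clause $i$ defines a vector in $\mathbb F_2^d$. This vector records the assigned values in the coordinates that involve clause $i$, and is zero elsewhere. Let $\Omega_i$ be the set of these vectors, so that $|\Omega_i|\le7$. The formula is satisfiable if and only if
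$$0\in\Omega_1+\dots+\Omega_N .$$

**The linear system.** Let $g$ be an integer with $N\le g\le2^N$, to be fixed later. Apply Lemma A.3 with $\theta=1$ and $G=g^2$. Then $D=N^{O(1)}$ uniformly in $g$, and $|\Sigma|\le D^2g^4$. For large $N$ we have $|\Sigma|^2\le2^d$, so binary encoding gives an injection $\iota:\Sigma\times\Sigma\to\mathbb F_2^d$.

Define linear maps $F,\Lambda:\mathbb R^\Sigma\otimes\mathbb R^\Sigma\to\mathbb R^\Sigma$ by
$$F(e_\sigma\otimes e_{\sigma'})=He_{\iota(\sigma,\sigma')},\qquad \Lambda(e_{(t,s)}\otimes e_{(t',s')})=D\,\mathbf 1[t=t']\,e_{(t,s+s')}.$$
The $\ell_1$ operator norm of $\Lambda$ is $D$. Since each $h_t$ is linear,
$$\Lambda(He_z\otimes He_{z'})=He_{z+z'}. \tag{5}$$
Define two more linear maps by
$$F'(u\otimes w'\otimes w'')=F(u\otimes w'')\otimes w',\qquad F''(u\otimes w'\otimes w'')=F(u\otimes w')\otimes w''.$$

Take a complete binary tree with leaves $1,\dots,N$ and depth $\ell=\log_2N$. The unknowns are the following real tables:

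- $A_v\in\mathbb R^{\Sigma\times\Sigma}$ for each node $v$;
- $B_v\in\mathbb R^{\Sigma\times\Sigma\times\Sigma}$ for each internal node $v$;
- $B_i\in\mathbb R^{\Sigma\times\Omega_i}$ for each leaf $i$.

Fix $\sigma_0\in\Sigma$. Writing $v',v''$ for the children of $v$, the equations are
$$\begin{aligned}
&A_{\rm root}=e_{\sigma_0}\otimes He_0,\\
&A_v=(I\otimes\Lambda)B_v,\qquad A_{v'}=F'B_v,\qquad A_{v''}=F''B_v&&(v\text{ internal}),\\
&A_i=(I\otimes H)B_i&&(i\text{ a leaf}).
\end{aligned}$$
Write this system as $\mathsf A_0a=c_0$. It has size $g^{O(1)}$. Each column of $\mathsf A_0$ has at most $3D$ nonzero entries and $\ell_1$ norm at most $D+2$. The vector $c_0$ has $D$ nonzero entries.

**Lemma A.6.** *If the formula is satisfiable, the system has a solution with $\|a\|_0\le4ND^{2\ell+2}$ and $\|a\|_1\le4N$.*

*Proof.* Choose $z_i\in\Omega_i$ with sum zero, and let $z_v$ be the sum over the leaves below $v$. Define $u_{\rm root}=e_{\sigma_0}$ and
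$$u_{v'}=F(u_v\otimes He_{z_{v''}}),\qquad u_{v''}=F(u_v\otimes He_{z_{v'}}).$$
Set
$$A_v=u_v\otimes He_{z_v},\qquad B_v=u_v\otimes He_{z_{v'}}\otimes He_{z_{v''}},\qquad B_i=u_i\otimes e_{z_i}.$$
By (5), all equations hold. There are fewer than $4N$ tables, and each is a probability vector. At depth $j$, the vector $u_v$ has at most $D^{2j}$ nonzero entries. ∎

**Lemma A.7.** *If the formula is unsatisfiable, then every $a$ with $\|a\|_0\le g$ satisfies*
$$\|\mathsf A_0a-c_0\|_1\ge\tfrac14(63D)^{-\ell}.$$

*Proof.* Put $\eta=\|\mathsf A_0a-c_0\|_1$. Let $\Omega_v$ be the sumset of the $\Omega_i$ below $v$. We claim that for each node $v$ of height $j$ there is a set $P_v\subseteq\Omega_v$ with
$$|P_v|\le g,\qquad |A_v|_{P_v}\le(63D)^j\eta. \tag{6}$$
For a leaf, take $P_i=\Omega_i$. Now let $v$ be internal, and assume (6) for its children. Write $P'=P_{v'}$, $P''=P_{v''}$, $B=B_v$ and $\zeta=(63D)^{j-1}\eta\ge\eta$.

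*Step 1: undo the compression.* The equation for $A_{v''}$ gives $|F''B|_{P''}\le2\zeta$. The fibers of $F''B$ are
$$(F''B)(\omega,\cdot)=\sum_{\sigma,\sigma'}H_{\omega,\iota(\sigma,\sigma')}\,B(\sigma,\sigma',\cdot).$$
At most $g$ of the fibers $B(\sigma,\sigma',\cdot)$ are nonzero. So Lemma A.4 applies with the seminorm $|\cdot|_{P''}$. Together with the same argument for $F'$, it gives
$$\sum_{\sigma,\sigma'}|B(\sigma,\sigma',\cdot)|_{P''}\le4\zeta,\qquad \sum_{\sigma,\sigma''}|B(\sigma,\cdot,\sigma'')|_{P'}\le4\zeta. \tag{7}$$

*Step 2: combine the two directions.* By the second inequality in (7), there are vectors $w_{\sigma,z}\in\mathbb R^\Sigma$ such that
$$\widetilde B=\sum_{\sigma\in\Sigma}\sum_{z\in P'}e_\sigma\otimes He_z\otimes w_{\sigma,z}$$
satisfies $\|B-\widetilde B\|_1\le4\zeta$. The first inequality in (7) then gives $|\widetilde B|_{P''}\le8\zeta$. Applying Lemma A.4 to $P'$, once for each $\sigma$, yields
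$$\sum_{\sigma,z}|w_{\sigma,z}|_{P''}\le16\zeta.$$
Replace each $w_{\sigma,z}$ by a nearest point of $\mathcal V_{P''}$. This produces a tensor $\widehat B\in\mathbb R^\Sigma\otimes\mathcal V_{P'}\otimes\mathcal V_{P''}$ with $\|B-\widehat B\|_1\le20\zeta$.

*Step 3: add and prune.* By (5), every fiber of $(I\otimes\Lambda)\widehat B$ lies in $\mathcal V_{P'+P''}$. The equation for $A_v$ therefore gives
$$|A_v|_{P'+P''}\le20D\zeta+\eta\le21D\zeta.$$
The set $P'+P''$ is contained in $\Omega_v$ and has at most $g^2=G$ elements. Lemma A.5 provides a subset $P_v$ that satisfies (6). This proves the claim.

At the root, (6) and the first equation of the system give $|He_0|_{P_{\rm root}}\le2(63D)^\ell\eta$. Since the formula is unsatisfiable, $0\notin P_{\rm root}$. Lemma A.4, applied to scalars on $P_{\rm root}\cup\{0\}$, gives $|He_0|_{P_{\rm root}}\ge1/2$. The two bounds prove the lemma. ∎

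**Reducing the number of equations.** If $\|a\|_0\le g$, the residual $\mathsf A_0a-c_0$ has at most $G'=3D(g+1)$ nonzero entries. Index the equations by binary strings of length $O(N)$. Let $H'$ be the sketch from Lemma A.3 for these strings, with parameters $G'$ and $\theta=\delta/2$. Put
$$\mathsf A=H'\mathsf A_0,\qquad c=H'c_0 .$$
This system has at most $N^{O(1/\delta)}g^{1+\delta/2}$ equations. We have $c\ne0$ by Lemma A.4, and the solution from Lemma A.6 remains a solution.

Suppose that the formula is unsatisfiable, $\mathsf Aa=c$, and $|J|\le g$. Lemmas A.4 and A.7 give
$$(D+2)\,\|a_{J^c}\|_1\ \ge\ \|\mathsf Aa_J-c\|_1\ \ge\ \tfrac12\|\mathsf A_0a_J-c_0\|_1\ \ge\ \tfrac18(63D)^{-\ell}.$$

Hence there is an integer $Q=N^{O(\log N)}$ with $Q\ge N$, depending on $\delta$ but not on $g$, with three properties:

- the system has at most $Qg^{1+\delta/2}$ equations;
- in the satisfiable case, some solution has $\|a\|_0\le Q$ and $\|a\|_1\le Q$;
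- in the unsatisfiable case, every solution has $\ell_1$ mass at least $1/Q$ outside any $g$ coordinates.

Now take $g=Q^{\lceil2/\delta\rceil}$, which is at most $2^N$ for large $N$. Let $p=\operatorname{rank}\mathsf A$. Then $p\le g^{1+\delta}$.

If the system is infeasible, the formula is unsatisfiable. If it is feasible and $p\le g$, then it has a $g$-sparse solution, so the formula is satisfiable.

Otherwise, keep $p$ independent equations and write them as $X^\top a=c$. This leaves the solution set unchanged. We have $p>g\ge N$, $Q\le p^\delta$ and $p^{1-\delta}\le g$, so both conclusions of the theorem hold. The running time is $g^{O(1)}=N^{O(\log N)}$. ∎

### A.4 Proof of Theorem 3.3

Choose a rational $\delta$ with $0<\delta\le\gamma/(6+2\kappa)$. Apply Theorem 3.4 to a formula with $N$ large, and suppose that it returns $X$ and $c$. Put $g=\lfloor p^{1-\delta}\rfloor$, so that $g<k$.

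**The pool.** Choose $j_0$ with $c_{j_0}\ne0$, and an invertible $p\times p$ row submatrix $X_0$ of $X$. Choose a rational $s>0$, of polynomial bit length, with $s^2\|X_0^{-1}\|_F^2\le k^{-1-\kappa}$.

Let $T$ be the invertible matrix whose first row is $c^\top$ and whose other rows are $se_j^\top$ for $j\ne j_0$. The pool is $\bar X=XT^{-1}$, with parameter $\bar\beta=T\beta$. The equation $\bar X^\top a=e_1$ is equivalent to $X^\top a=c$. So $\tau_J(e_1)$ for $\bar X$ equals $\tau_J(c)$ for $X$, and we write $\tau_J$ for this number.

For model 2, list every row $k'$ times. At budgets up to $k'$, selection without replacement from the enlarged pool is equivalent to selection with replacement from $\bar X$.

**Satisfiable formulas.** Let $a$ be the sparse solution from Theorem 3.4. Measure each row in its support $m=\lfloor k/(2p^\delta)\rfloor$ times, and form the unbiased summaries $\tilde y_i$ of Algorithm 1. By (3), the sum $\sum_ia_i\tilde y_i$ estimates $\bar\beta_1=c^\top\beta$ with mean-square error $\lesssim p^{2\delta}m^{-1-\kappa}$.

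Use $p\le k/2$ further measurements, one for each row of $X_0$. Linear inversion of the centered responses estimates the other coordinates of $\bar\beta$ with total error $\lesssim s^2\|X_0^{-1}\|_F^2$. Thus, in all three models,
$$R_j(k)\lesssim p^{\delta(3+\kappa)}\,k^{-1-\kappa}. \tag{8}$$

**Unsatisfiable formulas.** Here $\tau_J\ge p^{-\delta}$ for all $|J|\le g$. By (1), in all three models,
$$R_j(k)\gtrsim p^{\kappa-\delta(2+\kappa)}\,k^{-1-\kappa}. \tag{9}$$
The ratio of the right sides of (9) and (8) is at least $p^{\kappa-\gamma+\delta}$. For large $N$, an approximation within $p^{\kappa-\gamma}$ therefore decides the formula. This proves (b).

**Selection rules.** To prove (a), run the assumed rule on the pool. Let $J$ consist of the indices of $g$ of its $k'$ measurements, chosen at random. Compute $\tau_J$ by linear programming, and accept if $\tau_J<p^{-\delta}$.

An unsatisfiable formula is never accepted. For a satisfiable formula, combine (2) at budget $k'$ with the assumed guarantee and (8):
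$$\mathbb E\,\tau_J^2\ \lesssim\ g^{-\kappa}\,p^{\kappa-\gamma}\,p^{\delta(3+\kappa)}\ \lesssim\ p^{-\gamma+\delta(3+2\kappa)}\ \le\ p^{-3\delta}.$$
By Markov's inequality, the formula is accepted with probability $1-O(p^{-\delta})$. This is a one-sided randomized algorithm for 3-SAT with running time $N^{O(\log N)}$. ∎

### A.5 Proof of Proposition 4.1

By the Kiefer–Wolfowitz theorem [18], after a linear change of coordinates there is a probability vector $\pi$ with $\sum_i\pi_ix_ix_i^\top=I$ and $\max_i\|x_i\|_2^2\le p$. In these coordinates, the largest prediction error is at least $\mathbb E\|\hat\beta-\beta\|_2^2$.

Take $g=\lfloor p/2\rfloor$. Let $\Pi$ project onto the orthogonal complement of the $g$ measured rows with the largest $r(\varepsilon_t)$. Then
$$\operatorname{tr}M^{-1}\ge\frac{(\operatorname{tr}\Pi)^2}{\operatorname{tr}(\Pi M\Pi)}\ge\frac{p}{4(\lambda+W_g)}.$$
Lemmas A.1 and A.2, with $\lambda\to0$, give the lower bound $\gtrsim(p/k)^{1+\kappa}$.

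For the upper bound we use [2]. For a large absolute constant $C$, it rounds the continuous G-optimal design in polynomial time to a multiset $S$ of $Cp$ rows, losing only a constant factor. Thus $\max_ix_i^\top(X_S^\top X_S)^{-1}x_i=O(1)$. Replicate each row $\lfloor k/(Cp)\rfloor$ times and apply Steps 3 and 4 of Algorithm 1. By (3), every prediction has mean-square error $\lesssim(p/k)^{1+\kappa}$. ∎
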